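\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\def\eop{\hfill$\Box$}
\def\proof{{\em Proof: }}

\begin{document}

\title{Dither computing: a short proof of the optimal error rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dither computing, introduced by Wu, encodes a number in $[0,1]$ as $N$ random bits so that representation, multiplication and scaled addition are unbiased and have MSE $O(\frac{1}{N^2})$. We give a short and complete proof of this result, in which both arithmetic operations follow from one application of summation by parts. For a single operation on independently encoded operands, the variances are at most $\frac{1}{N^2}$, $\frac{9}{4N^2}$ and $\frac{3}{N^2}$ respectively, for all $N$ and all operands. Averaged over independent operands having densities, they are of the optimal order $\Theta(\frac{1}{N^2})$. Multiplication requires the bits of one operand to be spread evenly with a random offset. The original formula for this step is incomplete, so we supply one, and we determine which other rules would also work.
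\end{abstract}

\section{Introduction}

Stochastic computing \cite{gaines,alaghi} stores a number as the frequency of $1$'s among $N$ independent random bits, so that an AND gate multiplies and a multiplexer averages. The results are unbiased, but their mean squared error (MSE) is of order $\frac{1}{N}$. Deterministic variants \cite{jenson} avoid the random fluctuations at the price of a bias. In Ref.~\cite{wu}, Wu introduced dither computing, whose main result is that zero bias and the optimal MSE of order $\frac{1}{N^2}$ can be had together for representation, multiplication and scaled addition. The argument given there, the only one we know of, treats each operation separately. For multiplication it considers one of four ranges of the operands and asserts a pointwise error bound, which does not hold as stated (Sect.~\ref{sec:arr}). For addition it uses a different decomposition and leaves some estimates to the reader.

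This paper proves the result (Theorem~\ref{thm:main}) from a single observation: the bit probabilities of a dither sequence are nonincreasing, so its product with an independent sequence is controlled by the partial sums of that sequence. The same lemma handles both operations, with no cases and with explicit constants. We keep the encoding, the gates and the control sequence of \cite{wu}. The rule for spreading the bits of the second factor follows the description given there in words, since the accompanying formula is incomplete.

The ingredients are classical. Multiplying by counting the $1$'s in a prefix of an evenly spread sequence is the idea of Ref.~\cite{sim} and of the deterministic multiplier in \cite{wu}. Ref.~\cite{kiran} gives another deterministic multiplier whose error is a bounded number of bits. Even spreading with a random offset is systematic sampling \cite{madow}. Reducing monotone weights to step functions by summation by parts is the idea behind Koksma's inequality \cite{kuipers}; see Ref.~\cite{basak} for related variance bounds in the integration of monotone functions. No result from these works is needed below.

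\section{Representation of values}

Fix $N\geq 1$. The {\em value} of a binary sequence $A_1,\dots,A_N$ is $A_s=\frac{1}{N}\sum_i A_i$. Unless stated otherwise, the operands $x,y\in[0,1]$ are fixed and only the bits are random. When the operands are drawn from a distribution, which does not depend on $N$, the MSE averaged over them is called the expected MSE (EMSE) and is denoted by $L$.

\subsection{A lower bound}

Let $g(a)$ be the squared distance from $a$ to the nearest integer. The inequality below is from \cite{wu}, and the limit is a case of Fej\'er's lemma \cite{zygmund}.

\begin{theorem}\label{thm:lower}
If a random number $t\in[0,1]$ is estimated by the value of $N$ bits, generated in any way, then $L\geq \frac{1}{N^2}E(g(Nt))$. The factor $E(g(Nt))$ equals $\frac{1}{12}$ if $t$ is uniform, and tends to $\frac{1}{12}$ as $N\to\infty$ if $t$ has a density.
\end{theorem}
\proof
The inequality holds because $N$ times the estimate is an integer. The function $g$ has period $1$ and mean $\frac{1}{12}$. This settles the uniform case and shows that $\int_0^1 f(t)g(Nt)\,dt\to\frac{1}{12}\int_0^1 f$ for every step function $f$. Step functions are dense in $L^1[0,1]$ and $g$ is bounded, so the limit holds for every density $f$.
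\eop

\subsection{Dither computing}

The {\em dither sequence} of $x$ \cite{wu} consists of independent Bernoulli trials $X_1,\dots,X_N$ with the following means $p_i$.
\begin{itemize}
\item If $x\leq\frac12$, put $n=\lfloor Nx\rfloor$ and $\delta=\frac{Nx-n}{N-n}$. Then $p_i=1$ for $i\leq n$ and $p_i=\delta$ for $i>n$.
\item If $x>\frac12$, put $n=\lceil Nx\rceil$ and $\delta=\frac{n-Nx}{n}$. Then $p_i=1-\delta$ for $i\leq n$ and $p_i=0$ for $i>n$.
\end{itemize}
In both cases $0\leq\delta<1$ and $\sum_i p_i(1-p_i)=(1-\delta)|Nx-n|$. Hence
\begin{equation}\label{eq:p}
\begin{gathered}
1\geq p_1\geq\cdots\geq p_N\geq 0,\\
\sum_i p_i=Nx,\qquad \sum_i p_i(1-p_i)\leq 1.
\end{gathered}
\end{equation}
The proof of the main theorem uses nothing else about the $p_i$. By \eqref{eq:p},
\begin{equation}\label{eq:repr}
E(X_s)=x,\qquad \Var(X_s)\leq\frac{1}{N^2},
\end{equation}
and this is unaffected by any permutation of the bits. From now on $\{X_i\}$ and $\{Y_i\}$ are independent dither sequences of $x$ and $y$.

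\section{Multiplication of values}

\subsection{Product with an arbitrary sequence}

\begin{lemma}\label{lem:key}
Let $W=\{W_i\}$ be a random binary sequence independent of $\{X_i\}$, with partial sums $S_k=W_1+\cdots+W_k$. Suppose that $E(W_k)=w$ and $\Var(S_k)\leq v$ for $1\leq k\leq N$. Then $Q=\sum_i X_iW_i$ satisfies
\[
E(Q)=Nxw,\qquad \Var(Q)\leq w+v.
\]
\end{lemma}
\proof
Put $p_{N+1}=0$. Given $W$, the terms of $Q$ are independent, so
\begin{align*}
\Var(Q\mid W)&=\sum_i p_i(1-p_i)W_i,\\
E(Q\mid W)&=\sum_i p_iW_i=\sum_k (p_k-p_{k+1})S_k.
\end{align*}
By \eqref{eq:p}, the first line has mean at most $w$ and the second has mean $Nxw$. The weights $p_k-p_{k+1}$ are nonnegative and sum to $p_1\leq 1$. By the triangle inequality for standard deviations, the second line therefore has variance at most $v$. The law of total variance gives $\Var(Q)\leq w+v$.
\eop

\subsection{Dither computing}

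To multiply, the $1$'s of the sample $\{Y_i\}$ are spread evenly with a random offset. Let $T$ be uniform on $[0,1)$ and independent of both sequences, and set
\begin{equation}\label{eq:spread}
\tilde Y_i=\lfloor iY_s+T\rfloor-\lfloor (i-1)Y_s+T\rfloor .
\end{equation}
These are bits, since $0\leq Y_s\leq 1$. Their partial sums are $S_k=\lfloor kY_s+T\rfloor$. In particular $S_N=NY_s$, so $\{\tilde Y_i\}$ is a permutation of $\{Y_i\}$. The output sequence is $Z_i=X_i\tilde Y_i$.

Given $Y_s$, the sum $S_k$ is $\lfloor kY_s\rfloor$ plus a Bernoulli trial whose mean is the fractional part of $kY_s$. Its conditional mean is thus $kY_s$ and its conditional variance is at most $\frac14$. By \eqref{eq:repr},
\[
E(S_k)=ky,\qquad \Var(S_k)\leq\tfrac14+k^2\Var(Y_s)\leq\tfrac54 .
\]
So Lemma~\ref{lem:key} applies to $\{\tilde Y_i\}$ with $w=y$ and $v=\frac54$, and gives
\begin{equation}\label{eq:mult}
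E(Z_s)=xy,\qquad \Var(Z_s)\leq\frac{9}{4N^2}.
\end{equation}

\section{Scaled addition of values}

As in \cite{wu}, an independent fair coin selects the control sequence $\{W_i\}$ to be either $1010\cdots$ or $0101\cdots$, and the output is $U_i=X_iW_i+Y_i(1-W_i)$.

For both $\{W_i\}$ and $\{1-W_i\}$, each bit has mean $\frac12$, and the $k$-th partial sum is $\lfloor\frac k2\rfloor$ or $\lceil\frac k2\rceil$. So Lemma~\ref{lem:key} applies to both with $w=\frac12$ and $v=\frac14$. The sums $\sum_i X_iW_i$ and $\sum_i Y_i(1-W_i)$ have means $\frac{Nx}{2}$ and $\frac{Ny}{2}$, and each has standard deviation at most $\frac{\sqrt3}{2}$. Adding them and using the triangle inequality gives
\begin{equation}\label{eq:add}
E(U_s)=\frac{x+y}{2},\qquad \Var(U_s)\leq\frac{3}{N^2}.
\end{equation}

\section{Asymptotic behavior of bias and EMSE}

We can now collect the dither computing column of Table~I of \cite{wu}, with explicit constants.

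\begin{theorem}\label{thm:main}
Let the operands be encoded independently, and let multiplication use the spreading rule \eqref{eq:spread}.
\begin{enumerate}
\item For all $N\geq1$ and $x,y\in[0,1]$, the values $X_s$, $Z_s$ and $U_s$ are unbiased estimators of $x$, $xy$ and $\frac{x+y}{2}$. Their variances and MSEs are at most $\frac{c}{N^2}$, with $c=1$, $\frac94$ and $3$ respectively.
\item If $x$ and $y$ are drawn independently from distributions with densities, then in each case $L$ equals the average variance, and as $N\to\infty$,
\[
\frac{1-o(1)}{12N^2}\leq L\leq\frac{c}{N^2}.
\]
The lower bound holds for every scheme whose output is the value of $N$ bits, so the order $\Theta(\frac{1}{N^2})$ is optimal.
\end{enumerate}
\end{theorem}
\proof
The first part is \eqref{eq:repr}, \eqref{eq:mult} and \eqref{eq:add}, and averaging it gives the upper bound on $L$. Given $y\neq0$, each of $x$, $xy$ and $\frac{x+y}{2}$ is a nonconstant affine function of $x$. Each therefore has a density, and Theorem~\ref{thm:lower} gives the lower bound.
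\eop

The lower bound on the variance has to be an average over the operands, since $\Var(X_s)=0$ whenever $Nx$ is an integer.

\section{Arrangement of the second operand}\label{sec:arr}

This section relates \eqref{eq:spread} to the text of \cite{wu}. It is not needed for the proof above.

Ref.~\cite[Sect.~III-C]{wu} asks that the $s_y=NY_s$ ones of the sample be spread as much as possible, and writes $\sigma(i)=\lfloor is_y+T\rfloor \bmod N$ for $i\leq\lfloor N/s_y\rfloor$. This formula cannot be used literally. As $s_y$ is an integer, the offset $T$ has no effect, and for $s_y>\frac N2$ only $\sigma(1)$ is defined. Nothing is lost by our choice of \eqref{eq:spread}, because the hypotheses of Lemma~\ref{lem:key} are necessary as well as sufficient.

\begin{corollary}
Let $\{W_i\}$ be any random binary sequence used to represent $y$, independent of $\{X_i\}$ and with a law not depending on $x$. Let $Z_i=X_iW_i$ and $v=\max_k\Var(S_k)$, where $S_k=W_1+\cdots+W_k$. Then $E(Z_s)=xy$ for all $x$ if and only if $E(W_i)=y$ for all $i$. In that case
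\[
v\leq\sup_x N^2\Var(Z_s)\leq v+1 .
\]
\end{corollary}
\proof
Lemma~\ref{lem:key} gives the ``if'' part and the upper bound. For $x=\frac kN$, the dither sequence is $k$ ones followed by zeros, so $NZ_s=S_k$. This gives the ``only if'' part and the lower bound.
\eop

The conditions are easy to check for two other natural readings of \cite{wu}.
\begin{enumerate}
\item {\em Any even spreading of the sample.} Suppose that, given $Y_s$, each position holds a $1$ with probability $Y_s$, and $|S_k-kY_s|\leq1$ for all $k$. Then $w=y$ and $\Var(S_k)\leq 1+k^2\Var(Y_s)\leq2$, so $\Var(Z_s)\leq\frac{3}{N^2}$.
\item {\em Spreading before sampling.} The dither sequence of $y$ has $n$ trials of mean $\alpha$ and $N-n$ trials of mean $\beta$, where $0\leq\beta\leq\alpha\leq1$. Place the former at the positions of the $1$'s in \eqref{eq:spread}, with $\frac nN$ in place of $Y_s$. Given $T$, the sum $S_k$ has variance at most $1$ by \eqref{eq:p}, and mean $k\beta+(\alpha-\beta)\lfloor\frac{kn}{N}+T\rfloor$. As a function of $T$, this has mean $ky$ and variance at most $\frac14$. So again $w=y$ and $v\leq\frac54$, and \eqref{eq:mult} holds.
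\end{enumerate}

Finally, the MSE bound for products is deduced in \cite{wu} from an inequality $|Z_s-xy|\leq\frac{C}{N}$ with a constant $C$. This cannot hold with probability one, whatever the spreading rule. For $x=\frac34$ and odd $N$ we have $\delta>0$, so all the $X_i$ vanish with probability $\delta^n>0$. For $y=1$ the error is then $\frac34$. The MSE bound itself is correct, as \eqref{eq:mult} shows.

\section{Conclusions}

The zero bias and optimal EMSE of dither computing follow from the three properties \eqref{eq:p} of the encoding. By summation by parts, they reduce both multiplication and scaled addition to the mean and variance of the partial sums of one sequence, which take a line to compute. The analysis concerns a single operation on independently encoded operands. We have not treated chains of operations or the dither rounding experiments of \cite{wu}.

\end{document}
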